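# A Cube Root Law for the Threshold in Optimal Global Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a regression function $\theta$ in a convex class be observed at $n$ nonrandom points with independent normal errors of known variance. Let $\rho_n(\alpha)$ be the smallest $L^2$ error with which a linear transform $T(\theta)$ can be estimated with probability $\alpha$ uniformly over the class, and let $\omega_n$ be the modulus of continuity of $T$. It is shown that $\rho_n(\alpha')-\rho_n(\alpha)=O(\rho_n(\alpha)^{1/3}\omega_n^{2/3}+\omega_n)$ for fixed $0<\alpha<\alpha'<1$. Hence, when $\omega_n=o(\rho_n(1/2))$, the two constants in Stone's definition of an optimal rate can be taken arbitrarily close together. The cube root cannot be improved. Each of Stone's Hölder classes has a convex subclass for which, on a grid and along a subsequence, the error in estimating $\theta$ has Stone's order $n^{-r}$ and the above difference has exact order $n^{-(1+r)/3}$. For $L^q$ error, $1\le q<\infty$, the best general factor between two such quantiles, apart from a multiple of $\omega_n$, is determined. It exceeds one unless $q=2$.

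## 1. Discussion

Let $x_1,\dots,x_n$ be nonrandom points of $\mathbb R^d$ and suppose that
$$Y_i=\theta(x_i)+\sigma_iZ_i,\qquad 1\le i\le n,$$
where the $Z_i$ are independent standard normal variables and the $\sigma_i>0$ are known. The function $\theta$ belongs to a nonempty convex class $\Theta$. Let $T$ be a linear map from the span of $\Theta$ into the $L^q$ space of a $\sigma$-finite Borel measure on $\mathbb R^d$, where $1\le q<\infty$. The estimation of $T(\theta)$ will then be called a *convex problem*. Set
$$S_n(b)=\sup_{\hat T}\inf_{\Theta}P_\theta(\|\hat T-T(\theta)\|_q\le b),\qquad \rho_n(\alpha)=\inf\{b:S_n(b)\ge\alpha\}.$$
Randomized estimators are admitted. This leaves $S_n$ unchanged: uniformly in $\theta$, the remote binary digits of $Y_1$ are arbitrarily close in total variation to fair coin tosses independent of the remaining data.

In the terminology of Stone (1982), $\{b_n\}$ is an *optimal rate of convergence* when there are positive constants $c$ and $c'$ such that
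$$S_n(cb_n)\to0\quad\text{and}\quad S_n(c'b_n)\to1. \tag{1.1}$$
This is a zero–one law, and it asks more than the usual definition by expected loss. Stone established it for Hölder classes, with unrelated constants $c$ and $c'$. The present paper asks how closely the two radii in (1.1) can be brought together.

Consider first $T(\theta)=\theta$, $\sigma_i=1$ and the $L^2$ norm of the empirical distribution of the design. If $\Theta$ is a linear space, $n^{1/2}\rho_n(\alpha)$ is a quantile of a chi distribution, so $S_n$ rises over an interval of length $O(n^{-1/2})$. For any closed convex set of mean vectors, the error of least squares also fluctuates by only $O(n^{-1/2})$, since projection is a contraction. One might therefore expect the width always to be $O(n^{-1/2})$. It turns out that when $n^{1/2}\rho_n$ is large, the worst width has the larger order $(\rho_n/n)^{1/3}$.

For the general statement, write $A\theta=(\theta(x_i)/\sigma_i)_{i\le n}$, let $|\cdot|$ be the Euclidean norm, and define the modulus of continuity
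$$\omega_n(s)=\sup\{\|T(g)\|_q: g\in\Theta-\Theta,\ |Ag|\le s\}.$$
In the special case above, $\omega_n(s)\le sn^{-1/2}$. Let $\Phi$ be the standard normal distribution function. Given $0<\alpha<\alpha'<1$, set
$$z=\Phi^{-1}(\alpha),\quad t=\Phi^{-1}(\alpha')-z,\quad \delta=\tfrac12\alpha(\alpha'-\alpha)(1-\alpha'),\quad u=\{\log(1/\delta)\}^{1/2}. \tag{1.2}$$

**THEOREM 1.** *There is an absolute constant $K$ such that, for every convex problem with $q=2$ and all $0<\alpha<\alpha'<1$,*
$$\rho_n(\alpha')\le\rho_n(\alpha)+K\{\rho_n(\alpha)^{1/3}\omega_n(t)^{2/3}+\omega_n(u)\}.$$
*In particular, suppose that $b_n=\rho_n(1/2)\in(0,\infty)$ and $\omega_n(1)=o(b_n)$. If $\Delta_n>0$ and $b_n^{1/3}\omega_n(1)^{2/3}=o(\Delta_n)$, then*
$$S_n(b_n-\Delta_n)\to0\quad\text{and}\quad S_n(b_n+\Delta_n)\to1. \tag{1.3}$$

No condition is placed on the design, and the order of $b_n$ need not be known.

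To specialize to Stone's problem, let $C$ be a compact set with nonempty interior, contained in an open set $U$, and take norms with respect to Lebesgue measure on $C$. Let $k\ge0$ be an integer and $k<p\le k+1$. Let $\mathcal H$ consist of the $C^k$ functions on $\mathbb R^d$ whose derivatives of order $k$ are Hölder on $U$, with exponent $p-k$ and a fixed positive constant. Let $T(\theta)=Q\theta$, where $Q$ is a differential operator of order $m\le k$ with constant coefficients. Set $r=(p-m)/(2p+d)$.

**CONDITION 1.** *One has $\sigma_i=\sigma(x_i)$, where $\sigma$ and $1/\sigma$ are bounded on $U$. Given $0<\lambda<1/d$ and $c>0$, there is a $c'>0$ such that, for large $n$, each ball of radius $cn^{-\lambda}$ centered in $U$ contains at least $c'n^{1-\lambda d}$ design points.*

This combines Example 1 and Condition 3 of Stone (1982). Under it, his Theorem 1 states that (1.1) holds for $\Theta=\mathcal H$ with the rate $n^{-r}$. For $q=2$ that conclusion can be sharpened as follows.

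**COROLLARY 1.** *Let $\Theta=\mathcal H$ and $q=2$, and suppose that Condition 1 holds. There is a sequence $b_n\asymp n^{-r}$ such that $S_n(b_n(1-n^{-\kappa}))\to0$ and $S_n(b_n(1+n^{-\kappa}))\to1$ whenever*
$$0<\kappa<\frac{2(p-m)}3\left\{\frac1{\max(2p,d)}-\frac1{2p+d}\right\}.$$

The next theorem shows that the leading term in Theorem 1 is exact in its dependence on the radius, the modulus and the two levels. Take $C=[0,1]^d$, $U=(-1,2)^d$, $\sigma_i=1$, $q=2$ and $T(\theta)=\theta$, so that $r=p/(2p+d)$. For $n=(3G)^d$, let the design consist of the centers of the $n$ cubes of side $1/G$ that partition $U$.

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. In this grid setting, for every $p$ and $d$, there is a convex class $\Theta\subset\mathcal H$, not depending on $n$, such that for each pair $0<\alpha<\alpha'<1$,*
$$\rho_n(\alpha')-\rho_n(\alpha)\ge c\,\rho_n(\alpha)^{1/3}\omega_n(t)^{2/3}$$
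*along an infinite sequence of sample sizes. Along the same sequence,*
$$\rho_n(\alpha)\asymp n^{-r},\qquad \omega_n(t)=O(n^{-1/2}),\qquad \rho_n(\alpha')-\rho_n(\alpha)\asymp n^{-(1+r)/3}.$$

For example, when $p=2$ and $d=1$ the rate is $n^{-2/5}$ and the width is $n^{-7/15}$.

The restriction to $q=2$ in Theorem 1 is also necessary. Let $C_q$ be the supremum of $\|X-EX\|_q/\|X\|_q$ over nonzero random variables in $L^q$. Franchetti (1990) computed this constant; see also Shargorodsky and Sharia (2020). One has $C_1=2$ and $C_2=1$. For $q\ne2$ one has $C_q>1$, because the mean of an asymmetric two-valued variable does not minimize $a\mapsto E|X-a|^q$.

**THEOREM 3.** *Let $1\le q<\infty$. If $c>C_q$, then for all $0<\alpha<\alpha'<1$ there is a finite $K=K(q,c,\alpha,\alpha')$ such that every convex problem satisfies*
$$\rho_n(\alpha')\le c\,\rho_n(\alpha)+K\omega_n(1). \tag{1.4}$$
*If $0<c<C_q$, there are levels $\alpha<\alpha'$ for which no such $K$ exists.*

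Minimax quantiles have been studied systematically by Ma, Verchand and Samworth (2024), who find them up to constant factors in a number of models, at success probabilities above $1/2$. Their general comparison of two levels (Proposition 9) changes both the sample size and the loss by constant factors. Exact expressions for an unrestricted normal mean and for linear regression are due to El Hanchi, Maddison and Erdogdu (2024). Venkataramanan and Johnson (2018) and Esposito (2026) bound the success probability by information measures, given a suitable packing or prior. Neykov (2023) determines the minimax Euclidean risk over convex sets up to constants. Sharp $L^2$ asymptotics are known for special classes, notably ellipsoids (Pinsker, 1980; Tsybakov, 1997, for general loss functions). Chatterjee (2014) and van de Geer and Wainwright (2017) prove concentration for arbitrary convex sets, but for least squares, which need not be minimax. These works do not give a sharp minimax threshold for general convex classes, or its width.

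The examples required for Theorems 2 and 3 are constructed in Section 2. The upper bounds are proved in Section 3. Borrowed techniques are credited where they are used.

Two questions are left open.

**QUESTION 1.** Theorem 2 concerns a subclass of $\mathcal H$. What is the exact width for $\mathcal H$ itself?

**QUESTION 2.** Is there an analogue of Theorem 1 for the nonnormal responses allowed by Stone (1982), such as Bernoulli responses?

## 2. Lower bounds for the width

Three standard facts will be used. Let $P_0$ and $P_1$ be normal distributions with identity covariance whose means are a distance $h$ apart. Their total variation distance is at most $h$. Also, for every possibly randomized event $E$,
$$P_1(E)^2\le e^{h^2}P_0(E),\qquad P_1(E)\ge\Phi\{\Phi^{-1}(P_0(E))-h\}, \tag{2.1}$$
by the Schwarz inequality and the Neyman–Pearson lemma respectively.

The main example is first built in $\mathbb R^D\times\mathbb R^D$. The parameter $(\xi,\zeta)$ lies in a convex set $\Gamma$, the observations $V\sim N(\xi,I)$ and $W\sim N(\zeta,I)$ are independent, and the loss is Euclidean. Write $S(b;\Gamma)$ and $\rho(\alpha;\Gamma)$ for the analogues of $S_n(b)$ and $\rho_n(\alpha)$.

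The idea is as follows. At a nonzero vertex of $\Gamma$, the vector $\zeta$ is a codeword of length $a$ that can be identified with a probability strictly between $\alpha$ and $\alpha'$. This produces a jump of order $a^2$ in the squared error. Convexity tends to erase the jump, since mixing in a proportion of order $1/a$ of other codewords spoils the identification. The component $\xi$ is arranged so that such mixing lowers its own squared error by an amount of order $D/a$. The jump therefore survives when $a^3$ is a small multiple of $D$.

Set $\tau=1/10$, $\mu(y)=\tau\tanh(\tau y)$ and $R(x)=E\{\mu(x+Z_1)-x\}^2$. The function $R$ is even. Since $0\le\mu'\le\tau^2$ and $|\mu''|\le\tau^3$,
$$R''(x)=2E\{(\mu'-1)^2+(\mu-x)\mu''\}\ge2\{(1-\tau^2)^2-2\tau^4\}\ge1,\qquad |x|\le\tau.$$
Thus $R(x)\le R_0-(\tau^2-x^2)/2$ on this interval, where $R_0=R(\tau)\in(0,4\tau^2]$. Apply $\mu$ to vectors coordinatewise. For $\xi\in[-\tau,\tau]^D$,
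$$E|\mu(V)-\xi|^2\le R_0D-\tfrac12(\tau^2D-|\xi|^2), \tag{2.2}$$
with equality when $\xi\in\{-\tau,\tau\}^D$. By Chebyshev's inequality,
$$P\big(\big|\,|\mu(V)-\xi|^2-E|\mu(V)-\xi|^2\big|>D^{3/5}\big)\le D^{-1/5}. \tag{2.3}$$

The first lemma uses the soft covering argument of Wyner (1975), applied also to the posterior second moments.

**LEMMA 1.** *Let $D$ be sufficiently large, $2\le J\le\exp(D^{3/4})$ and $N=\lceil e^{3\tau^2D}\rceil$. There are vectors $v_{jl}\in\{-\tau,\tau\}^D$ and $e_j\in\{-D^{-1/2},D^{-1/2}\}^D$, for $j\le J$ and $l\le N$, and a distribution $\bar P$ with the following properties.*

*(a) If $j\ne j'$, then $\langle v_{jl},v_{j'l'}\rangle\le\tau^2D/2$ and $\langle e_j,e_{j'}\rangle\le1/2$.*

*(b) Fix $j$ and let $\xi=v_{jl}$ with $l$ uniformly distributed. Then the distribution of $V$ is within $1/D$ of $\bar P$ in total variation.*

*(c) In the situation of (b), every randomized estimator $\hat\xi$ based on $V$ satisfies*
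$$E\big(|\mu(V)-\xi|^2-|\hat\xi-\xi|^2\big)_+\le1.$$

**PROOF.** Choose all signs independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $2(JN)^2e^{-D/8}$. This tends to zero because $6\tau^2<1/8$.

Let $v$ be uniform on $\{-\tau,\tau\}^D$, and let $\bar P$ be the distribution of $v$ plus an independent standard normal vector. The density of $N(v,I)$ with respect to $\bar P$ is
$$\Lambda(v,y)=\prod_i\{1+\tau^{-1}v_i\tanh(\tau y_i)\}.$$
Consequently
$$\int E\Lambda(v,y)^2\,\bar P(dy)\le\{1+\tau^2(1+\tau^2)\}^D\le e^{2\tau^2D}.$$
Set $B(v,y)=\Lambda(v,y)(v-\mu(y))(v-\mu(y))^{\top}$. For fixed $y$, one has $E\Lambda(v,y)=1$, and $\bar B(y)=EB(v,y)$ is diagonal with entries $\tau^2-\mu(y_i)^2$. Let $\Lambda_j(y)$ and $B_j(y)$ be the averages over $l$ of $\Lambda(v_{jl},y)$ and $B(v_{jl},y)$.

The summands are independent and $|v-\mu(y)|^2\le D$. Hence, with $\|\cdot\|_F$ the Frobenius norm,
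$$E\int\{|\Lambda_j-1|+\|B_j-\bar B\|_F\}\,d\bar P\le(1+D)(e^{2\tau^2D}/N)^{1/2}\le(1+D)e^{-\tau^2D/2}.$$
By Markov's inequality, with probability tending to one all $J$ integrals are at most $1/D$. Fix a realization for which this and (a) hold. Then (b) is immediate.

For (c), put $w=\hat\xi-\mu(V)$. When $w\neq0$,
$$|\mu(V)-\xi|^2-|\hat\xi-\xi|^2=2\langle\xi-\mu(V),w\rangle-|w|^2\le\langle\xi-\mu(V),w/|w|\rangle^2.$$
The expectation in (c) is therefore at most $\int\|B_j\|_{\rm op}\,d\bar P\le\tau^2+1/D\le1$. ∎

Now let $W\sim N(ae_j,I)$ with $j$ unknown. Let $\pi(a)$ be the supremum of $\min_jP_j(\hat\jmath=j)$ over randomized rules $\hat\jmath$ based on $W$.

**LEMMA 2.** *Let $0<\gamma<1$. If $J$ is sufficiently large, there is an $a$ with $\frac12(\log J)^{1/2}\le a\le4(\log J)^{1/2}$ and $\pi(a)=\gamma$.*

**PROOF.** The total variation bound shows that $\pi$ is continuous. Under $N(0,I)$, any rule selects some index with probability at most $1/J$. So (2.1) gives $\pi(a)^2\le e^{a^2}/J$, which is $J^{-3/4}$ at the left endpoint. Since $|e_j-e_{j'}|\ge1$, the nearest neighbor rule gives $\pi(a)\ge1-Je^{-a^2/8}$, which is $1-1/J$ at the right endpoint. ∎

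**LEMMA 3.** *There is an absolute constant $c_0>0$ with the following property. Given $0<\alpha<\alpha'<1$, for all sufficiently large $D$ there is a polytope $\Gamma$ with $0\in\Gamma\subset[-1,1]^{2D}$ such that*
$$\rho(\alpha;\Gamma)\le D^{1/2},\qquad\rho(\alpha';\Gamma)\ge(R_0D)^{1/2},\qquad\rho(\alpha';\Gamma)-\rho(\alpha;\Gamma)\ge c_0t^{2/3}D^{1/6}.$$

**PROOF.** Set $a_0=(\tau^2tD/64)^{1/3}$ and $J=\lfloor\exp(a_0^2/16)\rfloor$. For large $D$, Lemmas 1 and 2 provide vectors $v_{jl}$, $e_j$ and a number $a\in[a_0/9,a_0]$ such that
$$\pi(a)=\Phi(z+3t/4)<\alpha'.$$
Let $\Gamma$ be the convex hull of $0$ and the points $(v_{jl},ae_j)$. It lies in $[-1,1]^{2D}$ for large $D$.

It will first be shown that
$$\rho(\alpha';\Gamma)^2\ge R_0D-2D^{3/5}+a^2/4. \tag{2.4}$$
Let $(\hat\xi,\hat\zeta)$ be any estimator. It yields a rule based on $W$ alone: simulate $V$ from $\bar P$ and select the $j$ for which $ae_j$ is nearest to $\hat\zeta$. Fix a $j$ for which this rule is correct with probability at most $\pi(a)$.

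Let the parameter be $(v_{jl},ae_j)$ with $l$ uniform. By parts (a) and (b) of Lemma 1,
$$P(|\hat\zeta-\zeta|<a/2)\le\pi(a)+1/D.$$
Here $W$ is independent of $(\xi,V)$, so part (c) applies to $\hat\xi$. Together with Markov's inequality, (2.3) and equality in (2.2), it gives
$$P(|\hat\xi-\xi|^2<R_0D-2D^{3/5})\le D^{-3/5}+D^{-1/5}.$$
Thus, for some $l$, the total squared error is below the right side of (2.4) with probability at most $\pi(a)+3D^{-1/5}$. This is less than $\alpha'$ for large $D$, which proves (2.4).

It will next be shown that
$$\rho(\alpha;\Gamma)^2\le R_0D+2D^{3/5}. \tag{2.5}$$
Choose a rule $\hat\jmath$ that is correct with probability at least $\Phi(z+2t/3)$ for every $j$, and use the estimator $(\mu(V),ae_{\hat\jmath})$. Write a point of $\Gamma$ as
$$(\xi,\zeta)=\sum_{j,l}\lambda_{jl}(v_{jl},ae_j),\qquad\lambda_{jl}\ge0,\quad\sum\lambda_{jl}\le1.$$
Put $w_j=\sum_l\lambda_{jl}$, let $j^*$ maximize $w_j$, and set $\varepsilon=1-w_{j^*}$. Then $|\zeta-ae_{j^*}|\le2a\varepsilon$. By Lemma 1(a),
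$$|\xi|^2\le\tfrac12\tau^2D\Big\{\sum w_j^2+\Big(\sum w_j\Big)^2\Big\}\le\tau^2D(1-\varepsilon/2).$$
So by (2.2) and (2.3), with probability at least $1-D^{-1/5}$,
$$|\mu(V)-\xi|^2\le R_0D+D^{3/5}-\tau^2D\varepsilon/4. \tag{2.6}$$

Suppose that $\varepsilon\le t/(4a)$, so that $|\zeta-ae_{j^*}|\le t/2$. By (2.1), $\hat\jmath=j^*$ with probability at least $\Phi(z+t/6)>\alpha$. In that event the second component contributes at most $t^2/4$ to the squared error.

Suppose instead that $\varepsilon>t/(4a)$. Then $\tau^2D\varepsilon/4\ge4a_0^3/a\ge4a^2$, whereas always $|ae_{\hat\jmath}-\zeta|^2\le4a^2$. The last term of (2.6) therefore absorbs the error of the second component.

In both cases, for large $D$ the total squared error is at most $R_0D+2D^{3/5}$ with probability at least $\alpha$. This proves (2.5). The lemma follows from (2.4) and (2.5), since $a^2$ lies between two absolute multiples of $(tD)^{2/3}$. ∎

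**PROOF OF THEOREM 2.** Fix a nonzero, odd, infinitely differentiable function $\psi$ supported in $(-1/4,1/4)^d$. Given an even integer $M$, set
$$D=M^d/2,\qquad G=M\lceil K_0M^{2p/d}\rceil,\qquad n=(3G)^d\asymp M^{2p+d}.$$
Divide $C$ into $2D$ cells of side $1/M$ with centers $y_\nu$. Put $\psi_\nu(x)=\psi(M(x-y_\nu))$ and $g_\nu=\psi_\nu/|A\psi_\nu|$. The number $|A\psi_\nu|^2$ is the same for all $\nu$, and is asymptotic to $(G/M)^d\int\psi^2$ as $M\to\infty$. The vectors $Ag_\nu$ are orthonormal. The functions $g_\nu$ are orthogonal in $L^2(C)$, with a common norm $s\sim G^{-d/2}\asymp n^{-1/2}$.

If all $|\chi_\nu|\le1$, the derivatives of order $k$ of $\sum\chi_\nu\psi_\nu$ are $O(M^k)$ and those of order $k+1$ are $O(M^{k+1})$. Its Hölder constant is thus $O(M^p)$. So $K_0$ can be fixed in such a way that $\sum\chi_\nu g_\nu\in\mathcal H$ for large $M$. The supremum norm of this function is $O(M^{-p})$.

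List the rational pairs of levels in a sequence in which each pair occurs infinitely often. At stage $l$, choose $M=M_l$ large, take the polytope $\Gamma_l$ of Lemma 3 for the $l$th pair, and set
$$\Theta_l=\Big\{\sum\chi_\nu g_\nu:\chi\in\Gamma_l\Big\}.$$
For $l\ge2$, require that $n_l>n_{l-1}$ and that the members of $\Theta_l$ be bounded by $1/n_{l-1}$. Further lower bounds on $M_l$, depending only on the earlier stages, are imposed below. Let $\Theta\subset\mathcal H$ be the convex hull of $\bigcup_l\Theta_l$.

Fix $l$ and let $n=n_l$. On $\Theta_l$ the statistic $(\langle Y,Ag_\nu\rangle)_\nu\sim N(\chi,I)$ is sufficient, and projecting an estimator onto the span of the $g_\nu$ cannot increase its error. Hence
$$S_n(sb)\le S(b;\Gamma_l),\qquad b\ge0. \tag{2.7}$$

For the reverse comparison, let $\mathcal E$ be the span of $\Theta_1,\dots,\Theta_{l-1}$. It is a finite dimensional space of smooth functions supported in $C$, and it is fixed before $M$ is chosen. Since $0\in\Gamma_l$, each $\theta\in\Theta$ can be written as
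$$\theta=e+\sum\chi_\nu g_\nu+f,\qquad e\in\mathcal E,\quad\chi\in\Gamma_l,\quad\sup|f|\le1/n.$$
Let $\Pi$ be the orthogonal projection onto the span of the $Ag_\nu$. Because $\psi$ is odd and the design is symmetric in each cell, $\Pi$ annihilates vectors that are constant on each cell. Therefore
$$|\Pi Ae|\le(nd)^{1/2}M^{-1}\sup|\nabla e|,\qquad e\in\mathcal E. \tag{2.8}$$

Suppose first that $f=0$. Let $\hat e$ be the least squares fit in $\mathcal E$ to the observations in $C$ outside the cubes $y_\nu+M^{-1}(-1/4,1/4)^d$. As $M\to\infty$, the Gram matrix of this fit, divided by $n$, converges to a positive definite matrix. So $\hat e-e$, whose distribution does not depend on $\theta$, is $O_P(n^{-1/2})$ in every norm on $\mathcal E$. It is also independent of $\Pi Y$. By (2.8), the distribution of $(\langle Y-A\hat e,Ag_\nu\rangle)_\nu$ is within $o(1)$ of $N(\chi,I)$ in total variation, uniformly in $\theta$.

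Apply any estimator $\hat\chi$ to this vector, and estimate $\theta$ by $\hat e+\sum\hat\chi_\nu g_\nu$. The error is at most $s\{|\hat\chi-\chi|+O_P(1)\}$. Restoring $f$ changes the distribution of the data by at most $n^{-1/2}$ and the target by at most $1/n$. Thus $M_l$ can be taken so large that
$$S_n(s(b+\log D))\ge S(b;\Gamma_l)-1/l,\qquad b\ge0. \tag{2.9}$$

By (2.8) and the convergence of Riemann sums, $M_l$ can also be taken so large that $|\Pi Ae|\le|Ae|/2$ and $\|e\|_2\le2s|Ae|$ on $\mathcal E$. Let $g=e+\sum\chi_\nu g_\nu+f$ belong to $\Theta-\Theta$, where now $\sup|f|\le2/n$. Then $|Ae|+|\chi|\le2|A(g-f)|$. Consequently, for every $t>0$,
$$\omega_n(t)\le4s(t+2n^{-1/2})+2/n. \tag{2.10}$$

Given $\alpha<\alpha'$, choose rationals $\alpha<\alpha_1<\alpha_1'<\alpha'$ with $\Phi^{-1}(\alpha_1')-\Phi^{-1}(\alpha_1)\ge t/2$. Let $l\to\infty$ through the stages assigned to this rational pair. By (2.7), (2.9), (2.10) and Lemma 3, eventually
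$$\rho_n(\alpha)\le2sD^{1/2},\qquad\rho_n(\alpha')\ge s(R_0D)^{1/2},\qquad\omega_n(t)\le5st,$$
and
$$\rho_n(\alpha')-\rho_n(\alpha)\ge\tfrac12c_0\,st^{2/3}D^{1/6}=\tfrac12c_0\,(sD^{1/2})^{1/3}(st)^{2/3}.$$
This proves the first assertion. Since $sD^{1/2}\asymp n^{-r}$, the last expression has order $n^{-(1+r)/3}$. Theorem 1 and (3.1) below give the matching upper bound. That bound is $o(n^{-r})$, so $\rho_n(\alpha)\asymp n^{-r}$ as well. ∎

**PROOF OF THE SECOND ASSERTION OF THEOREM 3.** The argument is related to the factor two lower bound for choosing between densities in $L^1$, due to Chan, Diakonikolas, Servedio and Sun (2014); see Bousquet, Kane and Moran (2019).

Let $c<c_1<C_q$. Choose a finitely valued $X$ with $\|X\|_q<1$ and $\|X^0\|_q>c_1$, where $X^0=X-EX$. Put $B=\max|X|$ and $h=n^{-1/3}$. Divide $[0,1]$, with Lebesgue measure, into $n$ equal intervals and put one design point in each. Take $\sigma_i=1$ and $T(\theta)=\theta$. Let $\Theta$, which depends on $n$, consist of the functions $h(a+g)$, where $a\in[-1,1]$ and $g$ is constant on each interval, with $\|g\|_q\le1$ and $\sup|g|\le B$.

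If $f\in\Theta-\Theta$ and $|Af|\le1$, then $\sup|f|=O(h)$ and $\|f\|_2\le n^{-1/2}=o(h)$. Hence $\omega_n(1)=o(h)$. Estimating $\theta$ by $h\hat a$, with $\hat a$ drawn uniformly from $[-1,1]$, shows that $\rho_n(\alpha)\le(1+2\alpha)h$.

Now let $\theta(x_i)=\epsilon hX_i^0$, where $\epsilon$ is a fair sign and the $X_i^0$ are independent copies of $X^0$. Since $|EX|<1$, the law of large numbers gives $P(\theta\in\Theta)\to1$. Given either sign, the chi-squared divergence of the distribution of $Y$ from $N(0,I)$ is
$$\{E\exp(h^2X_1^0X_2^0)\}^n-1=\{1+O(h^4)\}^n-1\to0.$$
So $\epsilon$ cannot be identified with probability exceeding $1/2+o(1)$.

Let $\hat\theta$ be any estimator. Truncating it at $\pm(B+1)h$ does not increase its error. For a realized $\hat\theta$, set
$$F_\pm=\int_0^1E_{X^0}|\hat\theta(x)/h\mp X^0|^q\,dx.$$
Given $Y$, $\epsilon$ and the randomization, the $X_i^0$ are independent. The expected total variation distance between the conditional and unconditional distributions of each is $O(h)$, since the possible distributions of $Y_i$ are within $O(h)$ of one another. Chebyshev's inequality, applied conditionally, now gives
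$$h^{-q}\|\hat\theta-\theta\|_q^q=F_\epsilon+o_P(1),$$
uniformly over truncated estimators.

By convexity, $\max(F_+,F_-)\ge E|X^0|^q>c_1^q$. Thus, outside an event of probability $o(1)$, an error of at most $c_1h$ implies $F_\epsilon<F_{-\epsilon}$, which identifies $\epsilon$. It follows that $\rho_n(3/4)\ge c_1h$ for large $n$. This contradicts (1.4) when $\alpha'=3/4$ and $\alpha$ is so small that $c(1+2\alpha)<c_1$. ∎

## 3. Achievability

Fix a convex problem and drop the subscript $n$. After rescaling the observations and subtracting a fixed member of $\Theta$, it can be assumed that $Y\sim N(A\theta,I)$ and $0\in\Theta$. It can also be assumed that $\rho(\alpha)$ and $\omega$ are finite. Since $\Theta-\Theta$ is convex and contains $0$, the ratio $\omega(s)/s$ is nonincreasing. Therefore
$$\omega(\lambda s)\le\lambda\omega(s)\ \text{ for }\lambda\ge1,\qquad\omega(s+s')\le\omega(s)+\omega(s'). \tag{3.1}$$

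Recall (1.2). Log-concavity of $\Phi$ gives $\Phi(z-t)\le\alpha^2/\alpha'$ and $1-\Phi(z+2t)\le(1-\alpha')^2/(1-\alpha)$. Hence
$$\Phi(z-t)\le\alpha-2\delta,\qquad\Phi(z+2t)\ge\alpha'+2\delta. \tag{3.2}$$
Also $\delta\le1/54$, and the bound $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$ yields $t\le2u$.

An estimator that succeeds with probability $\alpha$ will be converted into a list of estimates, one of which succeeds with probability greater than $\alpha'$. A small independent part of the data will then be used to combine the list.

Let $0<\eta\le1$ and let $W_0,W_1,\dots$ be independent standard normal vectors in $\mathbb R^n$, independent of $Y$. Split the data as in Nemirovski (2000):
$$Y'=Y+\eta^{1/2}W_0,\qquad Y''=Y-\eta^{-1/2}W_0.$$
These vectors are independent, with mean $A\theta$ and covariances $(1+\eta)I$ and $(1+\eta^{-1})I$.

The next lemma adapts the blowing-up method of Ahlswede, Gács and Körner (1976). The use of Gaussian smoothing for strong converses appears in Liu, van Handel and Verdú (2020). The proof uses the Gaussian isoperimetric inequality (Borell, 1975; due independently to Sudakov and Tsirelson): if a closed set has standard normal measure at least $\Phi(y)$, its closed $h$-neighborhood has measure at least $\Phi(y+h)$.

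**LEMMA 4.** *Let $b>\rho(\alpha)$ and $L=\lceil\delta^{-3}\exp(18t^2/\eta)\rceil$. There are countably valued randomized estimators $a_1,\dots,a_L$, jointly independent of $Y''$, such that*
$$P_\theta\Big(\min_i\|a_i-T(\theta)\|_q\le(1+2\eta)^{1/2}b\Big)\ge\alpha'+\delta,\qquad\theta\in\Theta.$$

**PROOF.** Since $L^q$ is separable, there is a countably valued $\hat T$ whose error is at most $b$ with probability at least $\alpha-\delta$ throughout $\Theta$. Set $\beta=(1+2\eta)^{1/2}$ and
$$a_i=\beta\,\hat T\big((Y'+\eta^{1/2}W_i)/\beta\big),$$
using independent randomizations. The argument of $\hat T$ has distribution $N(A(\theta/\beta),I)$, and $\theta/\beta\in\Theta$. So the continuous function
$$H(y)=P(\|a_1-T(\theta)\|_q\le\beta b\mid Y'=y)$$
satisfies $E_\theta H(Y')\ge\alpha-\delta$. Consequently $P_\theta(H(Y')\ge\delta)\ge\alpha-2\delta$.

By (3.2) and isoperimetry, with probability at least $\alpha'+2\delta$ the point $Y'$ lies within $3t(1+\eta)^{1/2}$ of $\{H\ge\delta\}$. In that event the first inequality of (2.1), rescaled to covariance $\eta I$, gives $H(Y')\ge\delta^2\exp(-18t^2/\eta)$. The $a_i$ are independent given $Y'$, so the conditional probability that all of them fail is then at most $e^{-1/\delta}\le\delta$. ∎

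The following is a form of the theorem of Donoho (1994) on affine estimation of linear functionals.

**LEMMA 5.** *Let $f_1,\dots,f_J$ be linear functionals on $L^q$ of norm at most one, and let $s^2=4\eta^{-1}\log(2J/\delta)$. There are estimators $\hat f_j$ based on $Y''$ such that*
$$P_\theta\Big(\max_j|\hat f_j-f_j(T(\theta))|\le2\omega(s)\Big)\ge1-\delta,\qquad\theta\in\Theta.$$

**PROOF.** Let $\|\cdot\|_*$ be the Minkowski functional of $\Theta-\Theta$, which is a seminorm on the span $\mathcal V$ of $\Theta$. By homogeneity,
$$|f_j(T(g))|\le\omega(s)\{\|g\|_*+|Ag|/s\},\qquad g\in\mathcal V.$$
Extend the functional $(g,Ag)\mapsto f_j(T(g))$ to $\mathcal V\times\mathbb R^n$ by the Hahn–Banach theorem. This yields a vector $w_j$ with $|w_j|\le\omega(s)/s$ and
$$|f_j(T(g))-\langle w_j,Ag\rangle|\le\omega(s)\|g\|_*.$$
Thus $\hat f_j=\langle w_j,Y''\rangle$ is normal, with absolute bias at most $\omega(s)$ on $\Theta$ and variance at most $2\omega(s)^2/(\eta s^2)$. It differs from its mean by more than $\omega(s)$ with probability at most $2\exp(-\eta s^2/4)=\delta/J$. ∎

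The list is combined by the $Q$-aggregation rule of Dai, Rigollet and Zhang (2012), in the following deterministic form.

**LEMMA 6.** *Let $a_1,\dots,a_L$, $v$ and $v_0$ belong to a real Hilbert space, and suppose that $|\langle v_0-v,a_i-a_j\rangle|\le\varepsilon\|a_i-a_j\|$ for all $i,j$. Let $\lambda$ minimize*
$$F(\lambda)=\tfrac12\Big\|\sum\lambda_ia_i-v_0\Big\|^2+\tfrac12\sum\lambda_i\|a_i-v_0\|^2$$
*over probability vectors, and put $\hat a=\sum\lambda_ia_i$. Then*
$$\|\hat a-v\|^2\le\min_j\|a_j-v\|^2+2\varepsilon^2.$$

**PROOF.** Fix $j$, and set $V=\sum\lambda_i\|a_i-\hat a\|^2$ and $B^2=\sum\lambda_i\|a_i-a_j\|^2=V+\|\hat a-a_j\|^2$. Then $F(\lambda)=\|\hat a-v_0\|^2+V/2$. On the segment from $\lambda$ to the $j$th vertex, $F$ is a quadratic with nonnegative initial slope and leading coefficient $\|\hat a-a_j\|^2/2$. Hence
$$\|a_j-v_0\|^2\ge\|\hat a-v_0\|^2+B^2/2.$$
Moreover $|\langle v_0-v,\hat a-a_j\rangle|\le\varepsilon\sum\lambda_i\|a_i-a_j\|\le\varepsilon B$. Therefore
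$$\|\hat a-v\|^2-\|a_j-v\|^2\le-B^2/2+2\varepsilon B\le2\varepsilon^2.\qquad∎$$

**PROOF OF THEOREM 1.** Condition on the list of Lemma 4. It has countably many values, so the choices below can be made separately for each. Apply Lemma 5, with $J=L^2$, to the inner products with the vectors $(a_i-a_j)/\|a_i-a_j\|_2$, interpreted as zero when $a_i=a_j$.

Choose $v_0$ in the span of the list to minimize the largest discrepancy between its inner products with these vectors and their estimates. The projection of $T(\theta)$ onto that span is a competitor. So on the event of Lemma 5, the hypothesis of Lemma 6 holds with $v=T(\theta)$ and $\varepsilon=4\omega(s)$. The events of Lemmas 4 and 5 occur together with probability at least $\alpha'$. Letting $b$ decrease to $\rho=\rho(\alpha)$ gives
$$\rho(\alpha')^2\le(1+2\eta)\rho^2+32\,\omega(s)^2.$$
Here
$$s^2=4\eta^{-1}\log(2L^2/\delta)\le4\eta^{-1}(8u^2+36t^2/\eta),$$
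so $s\le12t/\eta+6u/\eta^{1/2}$. By (3.1),
$$\rho(\alpha')^2\le(1+2\eta)\rho^2+32\{12\,\omega(t)/\eta+6\,\omega(u)/\eta^{1/2}\}^2. \tag{3.3}$$

Set $\Delta=\rho^{1/3}\omega(t)^{2/3}+\omega(u)$. If $0<\Delta\le\rho$, take $\eta=\Delta/\rho$. Then $\omega(t)^2/\eta^2$ and $\omega(u)^2/\eta$ are both at most $\rho\Delta$. So for an absolute constant $K$,
$$\rho(\alpha')^2\le\rho^2+2K\rho\Delta\le(\rho+K\Delta)^2.$$
If $\Delta>\rho$, take $\eta=1$ in (3.3) and use $\omega(t)\le2\omega(u)$ to obtain $\rho(\alpha')\le K\Delta$. If $\Delta=0$, then $\omega$ vanishes identically, and it suffices to let $\eta\to0$. This proves the inequality of the theorem.

Under the hypotheses for (1.3), that inequality and (3.1) give $|\rho_n(\alpha)-b_n|=O(b_n^{1/3}\omega_n(1)^{2/3})$ for each fixed $\alpha\in(0,1)$. Hence $S_n(b_n-\Delta_n)<\alpha\le S_n(b_n+\Delta_n)$ for large $n$. Since $\alpha$ is arbitrary, (1.3) follows. ∎

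**PROOF OF COROLLARY 1.** Stone's theorem implies that $b_n=\rho_n(1/2)\asymp n^{-r}$. By (1.3), it is enough to show that $\omega_n(1)=O(n^{-\lambda(p-m)})$ for every positive $\lambda<1/\max(2p,d)$.

Put $h=n^{-\lambda}$. For large $n$, cover $C$ by $O(h^{-d})$ disjoint cubes $I\subset U$ of side $h$. Let $g\in\mathcal H-\mathcal H$ with $|Ag|\le1$. Let $P_I$ be its Taylor polynomial of degree $k$ at the center of $I$, and put $M_I=\sup_I|P_I|$. On $I$, the derivatives of $g-P_I$ of order $j\le k$ are $O(h^{p-j})$.

By equivalence of norms on polynomials, the derivatives of $P_I$ of order $j$ are $O(h^{-j}M_I)$ on $I$. Hence $|P_I|\ge M_I/2$ on a ball in $I$ whose radius is a fixed multiple of $h$. Condition 1 places at least $c'nh^d$ design points in this ball. Considering the one at which $|g|$ is smallest gives
$$M_I^2\le K\Big\{h^{2p}+(nh^d)^{-1}\sum_{x_i\in I}g(x_i)^2\Big\}.$$
Also $|Qg|\le Kh^{-m}(M_I+h^p)$ on $I$. Squaring, integrating and summing over $I$ yields
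$$\|Qg\|_2^2=O\{h^{-2m}(h^{2p}+n^{-1})\}=O(h^{2(p-m)}),$$
uniformly in $g$. ∎

**PROOF OF THE FIRST ASSERTION OF THEOREM 3.** Condition again on the list of Lemma 4. An operator of bounded rank that fixes the list will be constructed, by the partition method of Pełczyński and Rosenthal (1975). Its distance from the identity is bounded as in Shargorodsky and Sharia (2020).

By Auerbach's lemma and the Hahn–Banach theorem, the span of the list has a basis of at most $L$ unit vectors $\phi_i$, with biorthogonal functionals $f_i$ of norm one on $L^q$. Put $w=\sum|\phi_i|$. Partition $\{w>0\}$ into at most $(2L^2/\eta+1)^L$ sets $B$, on each of which every $\phi_i/w$ varies by at most $\eta/L^2$. Omitting null sets, define
$$Pg=\sum_Bw1_B\,\frac{\int_Bgw^{q-1}}{\int_Bw^q}.$$
On $B$, the ratio $(Pg)/w$ is the mean of $g/w$ under the probability measure with density proportional to $w^q$. Since also $C_q\ge1$, it follows that $\|I-P\|\le C_q$. Moreover $\|\phi_i-P\phi_i\|_q\le\eta\|w\|_q/L^2\le\eta/L$. Thus the operator
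$$P'g=Pg+\sum_if_i(g)(\phi_i-P\phi_i)$$
fixes every $a_i$ and satisfies $\|I-P'\|\le C_q+\eta$. Consequently
$$\|T(\theta)-P'T(\theta)\|_q\le(C_q+\eta)\min_i\|a_i-T(\theta)\|_q.$$

By Hölder's inequality, $P'$ is a sum of at most $J$ rank one operators of norm at most one, where $J$ depends only on $L$ and $\eta$. Lemma 5 therefore provides an estimate of $P'T(\theta)$ whose error is at most $2J\omega(s)$ with probability at least $1-\delta$. Combining this with Lemma 4 gives
$$\rho(\alpha')\le(C_q+\eta)(1+2\eta)^{1/2}\rho(\alpha)+2J\omega(s).$$
The numbers $J$ and $s$ depend only on $\eta$, $\alpha$ and $\alpha'$. Choosing $\eta$ sufficiently small and applying (3.1) proves (1.4). ∎
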